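\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Temporal Fair Division of Indivisible Goods:\\ EF1 Is Guaranteed with Two Values, but Not with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study temporal fair division with additive valuations and arrivals known in advance. The cumulative allocation must be envy-free up to one good after every round (TEF1). Such allocations need not exist for three agents. Choi and Li left open whether they exist for bi-valued goods, even when a scheduling buffer allows goods to be delayed.

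We prove that they always exist, and that no delay is needed. A TEF1 allocation can be computed in polynomial time for any number of agents and rounds, even if each agent has her own pair of values. The same holds for chores. The number two is exact for goods: for every $n\ge3$, we give an instance with $n$ agents and three common values that has no TEF1 allocation. If some of the $T$ rounds may be empty, this impossibility survives a buffer of $T/(19n)$ rounds. For unrestricted values it survives every buffer smaller than $T/5$, so the known sufficient buffer $T/2$ is optimal up to a factor of $5/2$.
\end{abstract}

\section{Introduction}
When goods are handed out over many rounds, an allocation that is fair at the end may have been unfair for most of the process. Temporal fair division therefore asks for fairness after every round. Its basic criterion is temporal envy-freeness up to one good (TEF1). \citet{he} showed that a planner who knows all future arrivals can achieve TEF1 for two agents, but not always for three.

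There are two natural responses: restrict the valuations, or let goods wait. \citet{choi} examine both, and introduce a scheduling buffer that bounds how long a good may wait. One of the simplest restrictions is that each good has either a high or a low value for each agent. For these bi-valued goods, they leave the existence of TEF1 open both with and without scheduling. They also ask whether the buffer of $T/2$ rounds, which suffices for general valuations, can be reduced.

This paper asks \textit{how many distinct values an agent may use before TEF1 can fail, and how much scheduling is needed once it does}.

\subsection{Main Results}
Table~\ref{tab:results} summarizes our results. All of them assume additive valuations and full knowledge of the arrivals.
\begin{itemize}
\item \textbf{Allocations without Scheduling:} If each agent uses at most two values, a TEF1 allocation of goods exists and can be computed in polynomial time. The same holds for chores. With three values, TEF1 can fail for goods, for every $n\ge 3$.
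\item \textbf{Allocations with Scheduling:} For fixed $n\ge3$, the worst-case buffer jumps from $1$ (no delay) with two values to $\Theta(T)$ with three. For unrestricted values it lies between $T/5$ and $\lceil T/2\rceil$. As in \citet{choi}, the lower bounds use rounds in which nothing arrives.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Is TEF1 guaranteed? For goods, $r\ge T/2$ always suffices \citep{elkind,choi}.}
\label{tab:results}
\begin{tabular}{|l|l|l|}
\hline
 & Without scheduling & With buffer $r$\\ \hline
Goods, two values per agent & Yes (Theorem~\ref{thm:goods}) & Yes, for every $r\ge1$\\ \hline
Chores, two costs per agent & Yes (Theorem~\ref{thm:chores}) & Yes, for every $r\ge1$\\ \hline
Goods, three values, $n\ge3$ & No (Theorem~\ref{thm:three}) & No for $r\le T/(19n)$ (Theorem~\ref{thm:threeR})\\ \hline
Goods, general values, $n=3$ & No \citep{he} & No for $r<T/5$ (Theorem~\ref{thm:generalR})\\ \hline
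\end{tabular}
\end{table}

\subsection{Related Works}
Temporal fairness was formalized by \citet{elkind} and \citet{cookson}. \citet{elkind} obtain TEF1 for two rounds, for two item types, and for generalized binary valuations, among other settings. Theorem~\ref{thm:goods} contains the cases of two item types and of binary valuations. It allows up to $2^n$ item types, and the low values may be positive. \citet{clt} study tractable settings for mixed manna. For general goods, \citet{chen} computes a $1/(n-1)$-approximation of TEF1, processing the goods in reverse order of arrival. For general chores, no finite approximation can be guaranteed with three agents \citep{chen,teh}.

The closest work is that of \citet{almt} on instances with two values per agent. With a lookahead of $n-1$ goods, their matching-based algorithm is EF1 after every $n$ goods, and envy-free up to \emph{two} goods in between. \citet{agmp} maintain EF1 online for $k$ values per agent, but store up to $(n-1)k$ goods for an unbounded time. We obtain EF1 after every good and store nothing.

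We take from \citet{almt} the idea of cutting the sequence into blocks of $n$ goods and matching each block. Using a topological order to pass from one batch of goods to the next goes back to \citet{biswas}. Our contribution is to compute the priorities backwards in time, with a tie-breaking rule that also protects the moments inside a block. Proposition~\ref{prop:lookahead} shows that no bounded lookahead can do this.

\section{Preliminaries}
An instance consists of agents $N=[n]=\{1,\dots,n\}$, rounds $1,\dots,T$, and disjoint, possibly empty sets of goods $O_1,\dots,O_T$. The goods of $O_t$ arrive in round $t$. Let $O=\bigcup_t O_t$ and $m=|O|$. Each agent $i$ has a nonnegative additive valuation $v_i$.

Every good is given irrevocably to one agent. We write $A_i^t$ for the bundle of agent $i$ at the end of round $t$. Until Section~\ref{sec:with}, goods are allocated in the round in which they arrive. Agent $i$ \emph{envies} agent $j$ if $v_i(A_i)<v_i(A_j)$.

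\begin{definition}[Envy-Freeness Up to One Good (EF1)]
An allocation $A$ is EF1 if, for all $i,j\in N$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$.
\end{definition}

\begin{definition}[Temporal EF1 (TEF1)]
An allocation is TEF1 if $A^t$ is EF1 for every $t\in[T]$.
\end{definition}

\begin{definition}[Personalized Bi-valued Valuation]
An instance is personalized bi-valued if each agent $i$ has numbers $0\le a_i\le b_i$ such that $v_i(g)\in\{a_i,b_i\}$ for every good $g$.
\end{definition}

The bi-valued setting of \citet{choi} is the case in which all agents share one pair of positive values. We say that $i$ \emph{likes} $g$ if $v_i(g)=b_i$. Let $h_i(S)$ be the number of goods in $S$ that $i$ likes, so that
\[
v_i(S)=a_i|S|+(b_i-a_i)\,h_i(S).
\]

\begin{observation}\label{obs:count}
In a personalized bi-valued instance, an allocation is EF1 if
\begin{equation}\label{eq:count}
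|A_j|\le |A_i|+1\quad\text{and}\quad h_i(A_j)\le h_i(A_i)+1\qquad\text{for all }i,j\in N.
\end{equation}
\end{observation}
\begin{proof}
Remove from $A_j$ a good that $i$ likes, or any good if there is no such good. The remainder contains no more goods than $A_i$, and no more goods that $i$ likes.
\end{proof}

Our impossibility proofs use the following immediate consequence of the definition of EF1.

\begin{observation}\label{obs:unenvied}
Suppose that in some round a single good $g$ is allocated, to agent $j$, and the result is EF1. If agent $i$ values $g$ at least as much as each good that $j$ already held, then $i$ did not envy $j$ before that round.
\end{observation}

\section{Priority Matching}
Our building block is a priority matching \citep{roth} with a particular tie-breaking rule. A \emph{block} $B$ is a list of $n$ goods, and an \emph{assignment} is a bijection $\mu:N\to B$. Let $\prec$ be a linear order on the agents, where $i\prec j$ means that $i$ has higher priority. The assignment $\mathrm{PM}(B,\prec)$ is selected by two rules.
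\begin{enumerate}
\item[(R1)] Maximize lexicographically the vector $(h_i(\mu(i)))_{i\in N}$, with the agents listed in the order $\prec$.
\item[(R2)] Subject to (R1), give the last good of $B$ to an agent of the highest possible priority. Subject to that, do the same for the second-last good, and so on.
\end{enumerate}

\begin{lemma}\label{lem:pm}
The assignment $\mu=\mathrm{PM}(B,\prec)$ can be computed in polynomial time. If $h_i(\mu(j))>h_i(\mu(i))$, then $j\prec i$.
\end{lemma}
\begin{proof}
Let $\pi(i)\in\{0,\dots,n-1\}$ be the number of agents after $i$ in $\prec$. Give the pair formed by agent $i$ and the $p$-th good $g$ of $B$ the weight
\[
n^n\,2^{\pi(i)}\,h_i(g)+\pi(i)\,n^{p-1}.
\]
In any assignment, the second terms add up to an $n$-digit number in base $n$, which is less than $n^n$. Hence a maximum-weight perfect matching obeys (R1) and then (R2). The weights have $O(n\log n)$ bits.

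If $h_i(\mu(j))>h_i(\mu(i))$ and $i\prec j$, then exchanging the two goods improves the vector in (R1), a contradiction.
\end{proof}

\section{Temporal Fair Division without Scheduling}

\subsection{Bi-valued Goods}

\begin{theorem}\label{thm:goods}
Every personalized bi-valued instance has a TEF1 allocation, and Algorithm~\ref{alg:main} computes one in polynomial time. Moreover, the sizes of the bundles differ by at most one after every round.
\end{theorem}

\begin{algorithm}[ht]
\caption{Returns a TEF1 allocation for personalized bi-valued goods}
\label{alg:main}
\textbf{Input}: A personalized bi-valued instance\\
\textbf{Output}: A TEF1 allocation
\begin{algorithmic}[1]
\State List the goods in order of arrival, breaking ties within a round arbitrarily
\State Append dummy goods, liked by nobody, until the length is a multiple of $n$
\State Cut the list into consecutive blocks $B_1,\dots,B_q$
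\State Let $\prec_q$ be any linear order on $N$
\For{$s=q$ down to $1$}
  \State $\mu_s\gets \mathrm{PM}(B_s,\prec_s)$
  \State $\Delta^s_{ij}\gets h_i(\mu_s(j))-h_i(\mu_s(i))$ for all $i\ne j$
  \State Let $G_s$ be the directed graph on $N$ with an edge $i\to j$ whenever
  \Statex \hspace{3em}(E1) $\Delta^s_{ij}=1$, or
  \Statex \hspace{3em}(E2) $\Delta^s_{ij}=0$ and $i\prec_s j$, or
  \Statex \hspace{3em}(E3) $\Delta^s_{ij}=0$ and $\mu_s(j)$ comes before $\mu_s(i)$ in $B_s$
  \State Let $\prec_{s-1}$ be a linear order with $i\prec_{s-1}j$ for every edge $i\to j$ of $G_s$
\EndFor
\State Give each agent $i$ the non-dummy goods among $\mu_1(i),\dots,\mu_q(i)$ as they arrive
\end{algorithmic}
\end{algorithm}

\begin{proof}
Each block requires one priority matching and one topological sort, so the running time is polynomial by Lemma~\ref{lem:pm}.

Intuitively, $\prec_s$ is a promise that after block $s$, no agent envies an agent who comes after her. The graph $G_s$ records what must be promised one block earlier. Edges (E1) prevent envy from accumulating, edges (E2) keep the current promise, and edges (E3) protect an agent who is still waiting for her good. We first show that these requirements never conflict, so that $\prec_{s-1}$ exists.

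\begin{lemma}\label{lem:acyclic}
The graph $G_s$ is acyclic.
\end{lemma}
\begin{proof}
Suppose that $G_s$ has a directed cycle. Let $\mu'$ be obtained from $\mu_s$ by giving each agent on the cycle the good of her successor. Every edge $i\to j$ has $\Delta^s_{ij}\ge0$, so $h_i(\mu'(i))\ge h_i(\mu_s(i))$ for all $i$. By (R1), equality holds for all $i$. Thus $\mu'$ also obeys (R1), and the cycle has no edge of type (E1).

Among the goods that $\mu_s$ assigns to the cycle, let $\mu_s(j)$ be the last in $B_s$. Let $i$ be the predecessor of $j$ on the cycle. By the choice of $j$, the edge $i\to j$ is not of type (E3). It is therefore of type (E2), and $i\prec_s j$. Now $\mu'$ agrees with $\mu_s$ on all goods after $\mu_s(j)$, and gives $\mu_s(j)$ to an agent of higher priority. This contradicts (R2).
\end{proof}

Next, we check that the promises are kept. For $i\neq j$, let $E^s_{ij}=\sum_{u=1}^s\Delta^u_{ij}$. This is the value of $h_i(A_j)-h_i(A_i)$ after the first $s$ blocks.

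\begin{lemma}\label{lem:ends}
For $0\le s\le q$ and $i\ne j$, we have $E^s_{ij}\le1$. If $i\prec_s j$, then $E^s_{ij}\le0$.
\end{lemma}
\begin{proof}
We use induction on $s$, starting from $E^0_{ij}=0$. For $s\ge1$, we have $E^s_{ij}=E^{s-1}_{ij}+\Delta^s_{ij}$.

\noindent\textbf{Case 1:} $\Delta^s_{ij}=-1$. Since $E^{s-1}_{ij}\le1$, we get $E^s_{ij}\le0$.

\noindent\textbf{Case 2:} $\Delta^s_{ij}=0$. Here $E^s_{ij}=E^{s-1}_{ij}\le1$. If $i\prec_s j$, then (E2) gives $i\prec_{s-1}j$, so $E^s_{ij}=E^{s-1}_{ij}\le0$.

\noindent\textbf{Case 3:} $\Delta^s_{ij}=1$. By (E1), $i\prec_{s-1}j$, so $E^{s-1}_{ij}\le0$ and $E^s_{ij}\le1$. By Lemma~\ref{lem:pm}, $j\prec_s i$, so nothing more is required.
\end{proof}

It remains to consider prefixes that end inside a block.

\begin{lemma}\label{lem:prefix}
The allocation of every prefix of the list satisfies \eqref{eq:count}.
\end{lemma}
\begin{proof}
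Let the prefix end in block $s$. Every agent holds $s-1$ or $s$ goods, which gives the first inequality. Call an agent \emph{served} if her good from $B_s$ lies in the prefix. Fix $i\ne j$ and let $D=h_i(A_j)-h_i(A_i)$. We apply Lemma~\ref{lem:ends} in each case.

\noindent\textbf{Case 1:} $j$ is not served. Then $D\le E^{s-1}_{ij}\le1$.

\noindent\textbf{Case 2:} Both agents are served. Then $D=E^s_{ij}\le1$.

\noindent\textbf{Case 3:} $j$ is served and $i$ is not. Then $D=E^{s-1}_{ij}+h_i(\mu_s(j))$. If $i$ does not like $\mu_s(j)$, this is at most $1$. Otherwise $\Delta^s_{ij}\ge0$. As $\mu_s(j)$ comes before $\mu_s(i)$, there is an edge $i\to j$ of type (E1) or (E3). Hence $i\prec_{s-1}j$, so $E^{s-1}_{ij}\le0$ and $D\le1$.
\end{proof}

The goods that arrive by round $t$ form a prefix containing no dummy goods. By Lemma~\ref{lem:prefix} and Observation~\ref{obs:count}, $A^t$ is EF1 and its bundle sizes differ by at most one.
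\end{proof}

The algorithm only needs to know which goods each agent likes, so one allocation works for all choices of $a_i\le b_i$. It also has the following consequences. The first concerns the house allocation setting of \citet{choi}. The second shows that their approximation of temporal envy-freeness up to any good is compatible with TEF1. The third uses the rounding idea of \citet{almt} and \citet{agmp}.

\begin{corollary}
Each of the following can be computed in polynomial time.
\begin{enumerate}
\item For a personalized bi-valued instance with exactly $n$ goods per round: an allocation that gives each agent one good per round and is EF1 on every interval of consecutive rounds.
\item For common values $0<a\le b$: a TEF1 allocation in which $v_i(A_i^t)\ge\frac ab\,v_i(A_j^t\setminus\{g\})$ for all $i,j,t$ and all $g\in A_j^t$.
\item For arbitrary positive values, where each agent's largest and smallest values have ratio at most $\rho$: an allocation in which, for all $i,j,t$ with $A_j^t\ne\emptyset$, some $g\in A_j^t$ satisfies $v_i(A_i^t)\ge\rho^{-1/2}\,v_i(A_j^t\setminus\{g\})$.
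\end{enumerate}
\end{corollary}
\begin{proof}
In the first setting the blocks are the rounds, and the induction of Lemma~\ref{lem:ends} can start at any block with empty bundles. In the second, $v_i(A_i^t)\ge a|A_i^t|\ge a(|A_j^t|-1)$. For the third, let $x_i$ be the smallest value of agent $i$, and round each of her values down to $x_i$ or $\sqrt\rho\,x_i$. The rounded valuation satisfies $v_i'\le v_i\le\sqrt\rho\,v_i'$, and we apply Theorem~\ref{thm:goods} to it.
\end{proof}

Algorithm~\ref{alg:main} starts from the end of the sequence. This dependence on the distant future cannot be avoided. \citet[Theorem~3.3]{agmp} prove a similar statement for three values, and we adapt their approach to two.

\begin{proposition}\label{prop:lookahead}
For every odd $m\ge7$, there are two instances $\mathcal I_1,\mathcal I_2$ with two agents, values in $\{2,3\}$, and one good per round, that agree on the first $m-4$ goods, such that no TEF1 allocation of $\mathcal I_j$ gives the first good to agent $j$.
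\end{proposition}
\begin{proof}
Let the goods be $g_1,\dots,g_m$. In $\mathcal I_j$, both agents value $g_2$ at $2$, agent $j$ values $g_{m-3}$ and $g_{m-1}$ at $2$, and all other values are $3$. Suppose that $j$ receives $g_1$. The other agent $i$ must receive $g_2$. Now $i$ envies $j$, and $x=v_j(A_j)-v_j(A_i)$ equals $1$.

Consider each subsequent pair of goods in turn, assuming that $i$ envies $j$ and $x\le1$. By Observation~\ref{obs:unenvied}, the first good goes to $i$. If the second also went to $i$, then $j$ would envy $i$ by at least $2-x>0$ after the removal of any good. So the second goes to $j$. The envy of $i$ is unchanged by the pair. The number $x$ decreases by one for each of the last two pairs and is otherwise unchanged. After round $m-1$ the agents therefore envy each other, and by Observation~\ref{obs:unenvied} neither can receive $g_m$.
\end{proof}

\subsection{Bi-valued Chores}
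For chores, agent $i$ has a nonnegative additive cost function $c_i$. An allocation is EF1 if, for all $i,j$ with $A_i\ne\emptyset$, some $g\in A_i$ satisfies $c_i(A_i\setminus\{g\})\le c_i(A_j)$. TEF1 is defined as before.

\begin{theorem}\label{thm:chores}
If each agent assigns at most two distinct costs to the chores, a TEF1 allocation exists and can be computed in polynomial time.
\end{theorem}
\begin{proof}
Say that $i$ likes a chore if it has her lower cost, and let $d_i(S)=|S|-h_i(S)$. Run Algorithm~\ref{alg:main} with the order inside each block reversed, both in (R2) and in (E3). Lemmas~\ref{lem:acyclic} and~\ref{lem:ends} hold for any order inside a block.

Consider a prefix of the true arrival order that ends in block $s$. Bundle sizes differ by at most one. By the argument of Observation~\ref{obs:count}, it suffices to show that $D=d_i(A_i)-d_i(A_j)\le1$ for all $i\ne j$.

If $i$ is not served, then $D\le E^{s-1}_{ij}\le1$. If both agents are served, then $D=E^s_{ij}\le1$. If only $i$ is served, then $D=E^{s-1}_{ij}+d_i(\mu_s(i))$, and we may assume that $i$ does not like $\mu_s(i)$. Then $\Delta^s_{ij}\ge0$, and $\mu_s(j)$ comes before $\mu_s(i)$ in the reversed block. So $i\to j$ is an edge of $G_s$, which gives $E^{s-1}_{ij}\le0$ and $D\le1$.
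\end{proof}

\subsection{Tri-valued Goods}
With two values, any order $\prec_q$ can be promised. With three values, some orders cannot, and later goods can force the planner to deliver exactly such an order.

We first isolate the obstruction, since Section~\ref{sec:with} uses it again. Let $X$ consist of goods $\alpha,\beta,\gamma$ and $n-3$ copies of a good $p$. Let $\delta$ be one further good. Table~\ref{tab:bonus} defines additive functions $w_i$ on these goods, which we call \emph{bonuses}. Call a pair of agents $(i,j)$ \emph{protected} if $j\le3$ and either $i<j$ or $i\ge4$.

\begin{table}[ht]
\centering
\caption{The bonuses $w_i$.}
\label{tab:bonus}
\begin{tabular}{|c|cccc|c|}
\hline
 & $\alpha$ & $\beta$ & $\gamma$ & $p$ & $\delta$\\ \hline
Agent 1 & 3&2&0&0&2\\
Agent 2 & 0&2&0&0&3\\
Agent 3 & 3&0&2&3&3\\
Agents $4,\dots,n$ & 0&0&0&3&0\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:gadget}
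Let $n\ge3$. Suppose that each agent $i$ holds exactly one good $z_i$ of $X$, that agent $k$ also holds $\delta$, and that
\begin{equation}\label{eq:block}
w_i(z_i)\ge\min\{w_i(z_k),w_i(\delta)\}\qquad\text{for all }i\ne k.
\end{equation}
Then $w_i(A_i)<w_i(A_j)$ for some protected pair $(i,j)$.
\end{lemma}
\begin{proof}
Suppose that $w_i(A_i)\ge w_i(A_j)$ for all protected pairs. If some $j\le3$ held a copy of $p$, then some $i\ge4$ would hold none, and the pair $(i,j)$ would fail. Hence agents $1,2,3$ hold $\alpha,\beta,\gamma$ in some order. Also $k\neq3$, since otherwise $w_2(A_2)\le2<3\le w_2(A_3)$.

\noindent\textbf{Case 1:} $z_k=\alpha$. Then $w_3(z_3)\le2$, so \eqref{eq:block} fails for agent $3$.

\noindent\textbf{Case 2:} $z_k=\beta$. If $k=1$, then $w_2(z_2)=0$, so \eqref{eq:block} fails for agent $2$. If $k=2$, then $w_1(A_1)\le3<4=w_1(A_2)$.

\noindent\textbf{Case 3:} $z_k$ is $\gamma$ or a copy of $p$. In both situations, \eqref{eq:block} for agent $3$ forces $z_3=\alpha$. Then $A_1$ is $\{\beta\}$, $\{\gamma\}$ or $\{\gamma,\delta\}$, so $w_1(A_1)\le2<3=w_1(A_3)$.

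Every case gives a contradiction.
\end{proof}

\begin{theorem}\label{thm:three}
For every $n\ge3$, there is an instance with $n$ agents, $18n+3$ rounds, and all values in $\{30n,\,30n+2,\,30n+3\}$ that has no TEF1 allocation.
\end{theorem}
\begin{proof}
Each value is $30n$ plus a bonus in $\{0,2,3\}$. The goods form $9n+2$ blocks of size $n$.
\begin{itemize}
\item The first block is $X$, with the bonuses of Table~\ref{tab:bonus}.
\item The second block is $\delta$, followed by $n-1$ goods with bonus $0$ for everyone.
\item For $j=3,2,1$, in this order, there follow $3n$ blocks called \emph{$j$-tests}. The first good of a $j$-test has bonus $3$ for everyone. Its other goods have bonus $0$ for $j$ and bonus $3$ for everyone else.
\end{itemize}
The first block arrives in one round. Each later block arrives in two rounds: its first good, and then the rest. Suppose that a TEF1 allocation exists.

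We first show that every agent receives one good from each block. After any round, a smallest bundle $A_i$ has at most $9n+2$ goods, so its total bonus is at most $27n+6<30n$. If $|A_j|\ge|A_i|+2$, then $i$ would envy $j$ after the removal of any good. Hence bundle sizes always differ by at most one, which proves the claim.

It follows that, between block ends, a $j$-test changes none of the differences $v_i(A_i)-v_i(A_k)$ with $i\ne j$.

Next, we show that nobody envies $j$ when the $j$-tests begin. Otherwise $j$ is envied at the start of every $j$-test, and by Observation~\ref{obs:unenvied} she never receives its first good. Fix $k\ne j$. When the $j$-tests begin, $v_j(A_j)-v_j(A_k)$ is still what it was after the second block, so it is at most $6$. It decreases by $3$ in each $j$-test whose first good goes to $k$, and is unchanged by the other $j$-tests. By Observation~\ref{obs:unenvied}, $k$ can receive a first good only while this difference is nonnegative, hence at most three times. This accounts for at most $3(n-1)$ of the $3n$ first goods, a contradiction.

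Now let $(i,j)$ be protected. No $i$-test precedes the $j$-tests, so $i$ does not envy $j$ after the second block. At that moment all bundles have two goods, and only $X\cup\{\delta\}$ carries bonuses. Therefore $w_i(A_i)\ge w_i(A_j)$ for the allocation of $X\cup\{\delta\}$. Finally, EF1 in the round of $\delta$ gives \eqref{eq:block}. This contradicts Lemma~\ref{lem:gadget}.
\end{proof}

\section{Temporal Fair Division with Scheduling}\label{sec:with}
Following \citet{choi}, a \emph{buffer} is an integer $r\ge1$. It allows a good of $O_t$ to be allocated in any round from $t$ to $\min\{t+r-1,T\}$. TEF1 then concerns the goods allocated by the end of each round. A buffer $r\ge T/2$ always suffices for goods: they can be gathered into two batches, and every two-round instance has a TEF1 allocation \citep{elkind}.

Theorems~\ref{thm:goods} and~\ref{thm:chores} show that $r=1$ suffices with two values. For lower bounds we insert empty rounds, as \citet{choi} do for other fairness notions.

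\begin{observation}\label{obs:pad}
Suppose that an instance with $L$ rounds has no TEF1 allocation without scheduling. If $T\ge(L-1)r+1$, then its goods can be spread over $T$ rounds so that no TEF1 allocation exists with buffer $r$.
\end{observation}
\begin{proof}
Let the $\ell$-th batch arrive in round $(\ell-1)r+1$. Each batch must be fully allocated before the next arrives, and the last by round $T$. The allocations at these $L$ moments would form a TEF1 allocation of the original instance.
\end{proof}

\subsection{Tri-valued Goods}
\begin{theorem}\label{thm:threeR}
For every $n\ge3$ and $1\le r\le T/(19n)$, some instance with $n$ agents, $T$ rounds (possibly empty), and three common values has no TEF1 allocation with buffer $r$.
\end{theorem}
\begin{proof}
Apply Observation~\ref{obs:pad} to Theorem~\ref{thm:three}, using $(18n+2)r+1\le19nr\le T$.
\end{proof}

\subsection{General Settings}
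The counterexample of \citet{he} has $23$ goods, one per round, so Observation~\ref{obs:pad} rules out $r<T/22$. Lemma~\ref{lem:gadget} gives a much shorter instance.

\begin{theorem}\label{thm:generalR}
For $1\le r<T/5$, some instance with three agents, eight goods, and $T$ rounds (possibly empty) has no TEF1 allocation with buffer $r$.
\end{theorem}
\begin{proof}
By Observation~\ref{obs:pad}, it suffices to show that the following six-round instance has no TEF1 allocation without scheduling. Its first four goods have values $1+2w_i$.
\begin{center}
\begin{tabular}{|c|ccc|c|c|c|c|c|}
\hline
Round & \multicolumn{3}{c|}{1} & 2&3&4&5&6\\
Good & $\alpha$&$\beta$&$\gamma$&$\delta$&$y_3$&$y_2$&$y_1$&$\omega$\\ \hline
Agent 1 &7&5&1&5&200&100&300&1000\\
Agent 2 &1&5&1&7&100&300&200&1000\\
Agent 3 &7&1&5&7&300&200&100&1000\\ \hline
\end{tabular}
\end{center}

Suppose that a TEF1 allocation exists. All values are positive, so each agent receives one good in round $1$. EF1 in round $2$ gives \eqref{eq:block}. By Lemma~\ref{lem:gadget}, there are $i<j$ with $w_i(A_j^2)\ge w_i(A_i^2)+1$. The bundle sizes differ by at most one, so $v_i(A_j^2)-v_i(A_i^2)\ge2-1>0$. Thus $i$ envies $j$ after round $2$.

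The first four goods are worth at most $20$ in total to any agent. Hence each agent receives one of $y_1,y_2,y_3$, since an agent with none would violate EF1 towards an agent with at least two. These three goods also determine all envy after round $5$. By Observation~\ref{obs:unenvied}, the recipient of $\omega$ must be unenvied at that time.

If an agent holds the good she values at $100$, she envies both other agents, and the agent who values that good at $300$ envies her. So everyone is envied. Only two other assignments exist. In one, every agent holds her $200$-good, and again everyone is envied. Therefore each agent $k$ receives $y_k$.

By Observation~\ref{obs:unenvied} in round $3$, neither $1$ nor $2$ envies $3$ after round $2$. By the same observation in round $4$, agent $1$ does not envy agent $2$ after round $2$. This contradicts the existence of the pair $i<j$ above.
\end{proof}

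\section{Discussion}
For additive goods with known arrivals and at least three agents, two is the largest number of values per agent that guarantees TEF1. With two values, scheduling is unnecessary. With three values and a fixed number of agents, the required buffer can grow linearly with the horizon.

Several questions remain. Theorem~\ref{thm:three} uses three values that are close together, and we do not know which other triples, such as $\{0,1,2\}$, admit counterexamples. Our positive results treat goods and chores separately and do not cover mixtures of the two. The optimal general buffer lies between $T/5$ and $\lceil T/2\rceil$; determining it amounts to deciding whether TEF1 is guaranteed for three, four, and five rounds. Finally, we do not resolve TEF1 under identical days with unrestricted values.

\begin{thebibliography}{99}
\bibitem[Amanatidis et~al.(2026)]{agmp} G.~Amanatidis, G.~Giaconi, E.~Markakis, and N.~Protopapas. Online fair division meets reordering buffers. arXiv:2607.01159, 2026.
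\bibitem[Amanatidis et~al.(2025)]{almt} G.~Amanatidis, A.~Lolos, E.~Markakis, and V.~Turmel. Online fair division for personalized 2-value instances. In \emph{SAGT}, 2025.
\bibitem[Biswas and Barman(2018)]{biswas} A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{IJCAI}, 2018.
\bibitem[Chen(2026)]{chen} T.~Chen. Temporal fair division: Simultaneous guarantees for goods and chores. arXiv:2611.23782, 2026.
\bibitem[Choi and Li(2026)]{choi} K.-W.~Choi and M.~Li. Temporal fair division of indivisible goods with scheduling. arXiv:2601.12835, 2026.
\bibitem[Choi et~al.(2026)]{clt} K.-W.~Choi, M.~Li, and N.~Teh. Temporal fair division of indivisible mixed manna: Tractable settings. arXiv:2608.20033, 2026.
\bibitem[Cookson et~al.(2025)]{cookson} B.~Cookson, S.~Ebadian, and N.~Shah. Temporal fair division. In \emph{AAAI}, 2025. arXiv:2410.23416.
\bibitem[Elkind et~al.(2025)]{elkind} E.~Elkind, A.~Lam, M.~Latifian, T.~Y.~Neoh, and N.~Teh. Temporal fair division of indivisible items. In \emph{AAMAS}, 2025. arXiv:2410.14593.
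\bibitem[He et~al.(2019)]{he} J.~He, A.~D.~Procaccia, A.~Psomas, and D.~Zeng. Achieving a fairer future by changing the past. In \emph{IJCAI}, 2019.
\bibitem[Roth et~al.(2005)]{roth} A.~E.~Roth, T.~S\"onmez, and M.~U.~\"Unver. Pairwise kidney exchange. \emph{Journal of Economic Theory}, 125(2):151--188, 2005.
\bibitem[Teh(2026)]{teh} N.~Teh. Closing gaps in temporal fair division for chores. arXiv:2611.25892, 2026.
\end{thebibliography}

\end{document}
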